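# EEBoost and the $L_1$ path: A short proof of local equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolfson (2010) showed that, under four conditions, boosting with estimating equations (EEBoost) moves in the same local direction as a path of $L_1$-constrained projected likelihood minimizers. We give a short, self-contained proof based on the triangle inequality and compactness. It places no restriction on the rank of the covariate matrix, and it needs only one of the four conditions.

**Extended abstract**

Boosting and $L_1$ penalization are usually compared by working out the direction of each path from active sets, optimality conditions and Taylor expansions. For Wolfson's theorem, neither direction has to be computed. A boosting increment added to any point of the $L_1$ path is feasible for a correspondingly larger constraint. A feasible vector whose linear predictor is close to that of the constrained minimizer must itself be close to the minimizer. These two facts give one inequality between the difference quotients of the two paths. The theorem follows from it, together with the existence of the derivative in its conclusion.

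**Keywords:** Boosting, estimating equations, LASSO, projected likelihood, tangent cone

## 1 Introduction

When a regression problem has more covariates than observations, variables are often selected by constraining the $L_1$ norm of the coefficients. This requires a loss function, which a model specified through estimating equations may not have. The EEBoost algorithm of Wolfson (2010) needs only the equations. Its main theoretical support is Theorem 1 of that paper, which gives conditions under which EEBoost and an $L_1$-constrained path have the same local direction in coefficient space.

One of those conditions is that the linear predictors of the two paths have the same direction. If the covariate matrix has full column rank, the conclusion follows at once. The difficulty lies in the remaining case, which includes every problem with $p>n$, because many coefficient directions then produce the same change in the linear predictor. We show that the shape of the $L_1$ ball is enough to remove this ambiguity.

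After fixing notation and reviewing earlier work, we recall the algorithm in Section 2. Section 3 states the theorem and the single lemma it requires. Section 4 examines the hypotheses in two small examples, and Section 5 is a brief discussion. Complete proofs are in the Supplementary Materials at the end of the paper.

### 1.1 Setup and notation

We work in the setting of Wolfson (2010, Section 3.2). Let $Y_1,\dots,Y_n$ be scalar outcomes and let $Z$ be an $n\times p$ covariate matrix. For $\beta\in\mathbb R^p$, the linear predictor is $\eta(\beta)=Z\beta$, the means are $\mu_i(\beta)=\phi(\eta_i(\beta))$, and the variances are $\Sigma_i(\beta)$. The quasi-score is

$$g(\beta)=\sum_{i=1}^n\frac{\partial\mu_i}{\partial\beta}(\beta)\,\Sigma_i(\beta)^{-1}\{Y_i-\mu_i(\beta)\}.$$

For a fixed reference vector $\beta_0$, the projected artificial log likelihood ratio (McLeish and Small, 1992) is

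$$\ell(\beta)=\sum_{i=1}^n\log\left[1+\{\mu_i(\beta)-\mu_i(\beta_0)\}\,\Sigma_i(\beta_0)^{-1}\{Y_i-\mu_i(\beta_0)\}\right].$$

The $L_1$ path is defined by

$$\beta_L(t)=\arg\min_\beta\ \ell(\beta)\quad\text{subject to}\quad\|\beta\|_1\le t.\tag{1}$$

Throughout, $s\ge0$ is fixed and $t$ ranges over an interval $I$ of nonnegative values near $s$.

Following Wolfson, we take (1) to define a vector, which means that the minimizer exists and is unique. Since $\ell$ depends on $\beta$ only through $Z\beta$, it follows that for $t\in I$,

$$\|\beta\|_1\le t\ \text{ and }\ Z\beta=Z\beta_L(t)\quad\Longrightarrow\quad\beta=\beta_L(t).\tag{2}$$

We use nothing else about $\ell$. The theorem would be false if (1) were read as an arbitrary choice among tied minimizers (Section 4.1). Our proof does cover every choice that satisfies (2), and (2) holds under the customary rank assumption on the active columns (Section S.3).

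### 1.2 Previous work

Efron et al. (2004) related infinitesimal boosting to the LASSO for squared error loss, and Hastie et al. (2007) gave a simpler derivation of the two directions from convex optimality conditions. The closest earlier argument is that of Rosset et al. (2004, Appendix A) for smooth convex losses. It confines both directions to the active set and uses monotonicity and a second-order expansion to show that they solve the same linear system. A rank condition then makes the solution unique. These authors derive the agreement of the linear predictors, whereas Wolfson's theorem assumes it.

Wolfson (2010) defers his proofs to a supplement and describes them as building on Rosset et al. We have not seen that supplement, so our comparison is with the method he cites.

Two ideas in our proof come from other work. Tibshirani (2015, Section 2.3) observes that, by the triangle inequality, a stagewise step is feasible for a slightly enlarged constraint. In compressed sensing, it is standard to express uniqueness and stability through the position of a null space relative to a tangent cone; see Chandrasekaran et al. (2012, Propositions 2.1 and 2.2) and, for the link between the two properties, Zhang et al. (2013). Lemma 1 is a version of that principle, which we prove from scratch. Our contribution is to combine the two ideas into a direct comparison of difference quotients, inequality (4) below.

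## 2 EEBoost

To compare the paths locally, the algorithm is started on the $L_1$ path.

**Algorithm 1** (EEBoost from $\beta_L(s)$, with step length $\epsilon>0$)

1. Put $\beta_B(0)=\beta_L(s)$.
2. For $k=0,\dots,T-1$:

   (a) Choose an index $j$ maximizing $|g_j(\beta_B(k))|$, breaking ties in any way.

   (b) Put $\beta_B(k+1)=\beta_B(k)-\epsilon\operatorname{sign}\{g_j(\beta_B(k))\}\,e_j$, where $e_j$ is the $j$th coordinate vector.

Each step has $L_1$ length at most $\epsilon$, so

$$\|\beta_B(T)-\beta_L(s)\|_1\le T\epsilon.\tag{3}$$

We use nothing else about the algorithm.

## 3 Properties of EEBoost

### 3.1 Linear predictors and $L_1$ penalization

Property (2) says that, among feasible vectors, $\beta_L(t)$ is determined by its linear predictor. Because the $L_1$ ball has finitely many faces, this statement has a quantitative form that is uniform in $t$.

**Lemma 1** *There is a finite constant $C$ such that, for every $t\in I$ and every $\beta$ with $\|\beta\|_1\le t$,*

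$$\|\beta-\beta_L(t)\|_1\le C\,\|Z\beta-Z\beta_L(t)\|_1.$$

### 3.2 EEBoost and $L_1$ penalization

Write the difference quotients of the two paths as

$$u=\frac{\beta_B(T)-\beta_L(s)}{T\epsilon},\qquad v=\frac{\beta_L(s+\Delta s)-\beta_L(s)}{\Delta s}.$$

By the *boosting limit* we mean $\epsilon\to0$, $T\to\infty$ and $T\epsilon\to0$. In this notation, Wolfson's hypotheses are as follows, for some threshold $s_0$.

**[Condition 1]** Below $s_0$, the absolute value of each coordinate is nondecreasing along $\beta_L$ and along $\beta_B$.

**[Condition 2]** $\|\beta_L(t)\|_1=t$ whenever $t<s_0$.

**[Condition 3]** For each $i$, $d'\,\nabla^2\eta_i(\beta_L(s))\,d=o(\|d\|_1)$ as $d\to0$.

**[Condition 4]** The difference quotients of the linear predictors, $Zu$ and $Zv$, converge to the same vector, the first in the boosting limit and the second as $\Delta s\to0$.

**Theorem 1** *Suppose that Condition 4 holds. Then the derivative $\nabla\beta_L(s)=\lim_{\Delta s\to0}v$ exists, and*

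$$\frac{\beta_B(T)-\beta_L(s)}{T\epsilon}\longrightarrow\nabla\beta_L(s)\qquad\text{as }\epsilon\to0,\ T\to\infty,\ T\epsilon\to0.$$

*In particular, this holds under Conditions 1–4, which is Theorem 1 of Wolfson (2010).*

The limit $\Delta s\to0$ may be two-sided, or from the right as it must be at $s=0$. The derivative exists in the same sense as the limit in Condition 4.

The proof applies Lemma 1 once, to obtain

$$\|u-v\|_1\le C\,\|Zu-Zv\|_1\tag{4}$$

for all $T\ge1$, $\epsilon>0$ and $\Delta s\neq0$ with $s+\Delta s\in I$. None of the four conditions is needed for (4). Condition 4 serves only to send its right side to zero.

## 4 Example Applications

In both examples $p=2$, $\phi$ is the identity, $\Sigma_i\equiv1$, $\beta_0=0$ and $s_0=1$. Thus $g(\beta)=Z'(Y-Z\beta)$ and $\ell(\beta)=\sum_i\log\{1+Y_i\eta_i(\beta)\}$.

### 4.1 Collinear covariates

Take $n=1$, $Y_1=-1$ and $Z=(1,a)$ with $0<a\le1$. Then

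$$\ell(\beta)=\log(1-\beta_1-a\beta_2),\qquad g(\beta)=-(1+\beta_1+a\beta_2)\,(1,a)'.$$

If $a<1$, then $\beta_L(t)=(t,0)'$ and $\beta_B(T)=(s+T\epsilon,0)'$. Theorem 1 applies even though $Z$ has a nontrivial null space.

If $a=1$, every nonnegative vector whose entries sum to $t$ solves (1). Suppose we select $\beta_L(t)=(0,t)'$ and let EEBoost break ties in favor of the first coordinate, so that $\beta_B(T)=(T\epsilon,s)'$. Conditions 1–4 all hold, with $Zu=Zv=1$, but $u=(1,0)'$ and $v=(0,1)'$. Hence the uniqueness implicit in (1) cannot simply be dropped, either from Wolfson's statement or from ours.

### 4.2 Paths with different directions

Take $n=3$ and $Y=(-1,0,0)'$, and let $Z$ have rows $(1,0)$, $(1,5)$ and $(0,0)$. Then

$$\ell(\beta)=\log(1-\beta_1),\qquad g(\beta)=-(1+2\beta_1+5\beta_2,\ 5\beta_1+25\beta_2)'.$$

The unique solution of (1) is $\beta_L(t)=(t,0)'$ for $t<1$. Since $g\le0$ on the nonnegative quadrant, EEBoost only increases coefficients, and Conditions 1–3 hold. Starting at $s=1/2$, we have $|g_2|=2.5+25\beta_2>2+5\beta_2=|g_1|$ at every step. Therefore $u=(0,1)'$ while $v=(1,0)'$, so Condition 4 cannot be omitted.

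This example also bears on Wolfson's Theorem 2, a separate result offering sufficient conditions for Condition 4. Its hypotheses hold here because $p<n$, $g$ is affine, $\ell$ is smooth and the means are linear, yet $Zu\ne Zv$. That result therefore needs a further assumption when $\beta_0$ is an arbitrary fixed vector. We do not use it.

## 5 Discussion

The proof of Theorem 1 involves no active set, optimality conditions, Taylor expansion or rank argument, and it never asks which coordinate EEBoost updates. It therefore applies unchanged to any objective that depends on $\beta$ through $Z\beta$ and has unique constrained minimizers, and to any algorithm whose steps have $L_1$ length at most $\epsilon$.

Multiplying the conclusion of Theorem 1 by $Z$ gives back Condition 4, so that condition is necessary as well as sufficient. All of the information about the estimating equations enters through it. It would be useful to know which classes of estimating equations satisfy it.

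## Supplementary Materials

### S.1 Proof of Lemma 1

For $t\in I$, put $x=\beta_L(t)$, and let $K_t$ be the set of $d\in\mathbb R^p$ such that $\|x+\delta d\|_1\le t$ for all sufficiently small $\delta>0$. The ball is convex, so $K_t$ contains $\beta-x$ whenever $\|\beta\|_1\le t$. By (2), $Zd\ne0$ for every nonzero $d\in K_t$.

For any $d$ and all sufficiently small $\delta>0$,

$$\|x+\delta d\|_1=\|x\|_1+\delta\Big[\sum_{j:\,x_j\ne0}\operatorname{sign}(x_j)\,d_j+\sum_{j:\,x_j=0}|d_j|\Big].$$

Thus $K_t=\mathbb R^p$ if $\|x\|_1<t$, and otherwise $K_t$ is the set where the bracket is at most zero. In either case $K_t$ is a closed cone. The bracket depends on $x$ only through its signs, so only finitely many different cones occur as $t$ varies.

The vectors of unit norm in $\bigcup_{t\in I}K_t$ therefore form a compact set. On this set $\|Zd\|_1$ is continuous and positive, so it is bounded below by some $1/C>0$. By scaling, $\|d\|_1\le C\|Zd\|_1$ on every $K_t$. Take $d=\beta-x$. ∎

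### S.2 Proof of Theorem 1

Let $r<t$ be the numbers $s$ and $s+\Delta s$ in increasing order, so that $\beta_L(t)=\beta_L(r)+(t-r)v$. Replace $v$ by $u$ in this expression, and set

$$\beta=\beta_L(r)+(t-r)u.$$

By (3), $\|u\|_1\le1$, and hence $\|\beta\|_1\le r+(t-r)=t$. Lemma 1 therefore applies to $\beta$. Since $\beta-\beta_L(t)=(t-r)(u-v)$, dividing by $t-r$ gives (4):

$$\|u-v\|_1\le C\,\|Zu-Zv\|_1.$$

Let $\gamma>0$. By (4) and Condition 4, $\|u-v\|_1<\gamma$ for every $(T,\epsilon)$ far enough along the boosting limit and every sufficiently small $\Delta s$. Fixing one such $u$ shows that any two such values of $v$ are within $2\gamma$ of each other. By Cauchy's criterion $v$ converges, and its limit is by definition $\nabla\beta_L(s)$. Letting $\Delta s\to0$ now gives $\|u-\nabla\beta_L(s)\|_1\le\gamma$ for every such $u$. Hence $u\to\nabla\beta_L(s)$. ∎

### S.3 Tied minimizers

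This remark is not needed for the proof above. It shows that the proof also covers the convention in which $\beta_L(t)$ is any chosen minimizer and the active columns are assumed to be linearly independent.

Let $\phi$ be continuously differentiable, and let $\mathcal A_t$ index the entries of $\nabla\ell(\beta_L(t))$ of largest absolute value. Suppose that Condition 4 holds and that the columns of $Z$ indexed by $\mathcal A_s$ are linearly independent. We check (2) for $t$ near $s$.

The gradient $\nabla\ell(\beta)$ is a continuous function of $Z\beta$, and $Z\beta_L(t)\to Z\beta_L(s)$ by Condition 4. Hence $\mathcal A_t\subseteq\mathcal A_s$ for $t$ near $s$. Any feasible $\beta$ with $Z\beta=Z\beta_L(t)$ is a minimizer with the same gradient $c$ as $\beta_L(t)$. By first-order optimality, both vectors minimize $y\mapsto c'y$ over $\|y\|_1\le t$, so both vanish outside $\mathcal A_t$. Linear independence then gives $\beta=\beta_L(t)$.
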